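# Almost Linear Time Is Optimal for Algebraic Estimation of a Density at the Sample Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many applications need a density estimate at all $n$ sample points. On the circle, the cosine estimator of Eğecioğlu and Srinivasan gives consistent values in $O(m^2n)$ arithmetic operations, where $m$ may tend to infinity arbitrarily slowly. We show that no choice of estimator removes the unbounded factor. Our model allows algebraic operations and arbitrary binary decisions, but has no unit-cost rounding and no transcendental functions. For every density $f$ on $S^d$ or $\mathbb R^d$, we determine the least cost per point at which algorithms that know $f$ can make the mean error tend to zero, up to an additive constant depending only on $d$. This cost is finite only if $f$ is algebraic on each of countably many pieces. For a known non-uniform von Mises density, mean error $\epsilon$ costs $\Theta(n\log\log(1/\epsilon))$. Over a Hölder class of order $s$ on $S^d$ it costs $\Theta(n\log(1/\epsilon))$, for small $\epsilon$ down to a constant multiple of $n^{-s/(2s+d)}$. The lower bounds are unconditional, hold for i.i.d. samples, and apply to randomized algorithms.

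Key words: Probability density, non-parametric estimation, lower bound, algebraic computation tree, degree bound.

AMS Subject Classifications: 62G07, 68Q17, 65Y20, 65D15.

## 1 Introduction

In non-parametric density estimation one recovers a density $f$ from independent observations $X_1,\dots,X_n$ without assuming a parametric form. The kernel method goes back to M. Rosenblatt [14] and E. Parzen [13], and optimal rates of convergence can be found in C.J. Stone [18]. In particle methods for fluid flow, in entropy estimation and in cross-validation, the quantities needed are $f(X_1),\dots,f(X_n)$. Direct evaluation of a kernel estimate at these points takes quadratic time.

Eğecioğlu and Srinivasan [6] use a weight function $c_m$ proportional to $\cos^{2m}(x/2)$. Their estimate is a polynomial in the Cartesian coordinates, and its $n$ values on $S^d$ take $O(m^{d+1}n)$ arithmetic operations. On $S^1$ and $S^2$ they prove convergence for continuously differentiable $f$, however slowly $m$ grows. The running time can thus be brought arbitrarily close to linear. Other fast methods include binning [7, 17], the fast Gauss transform [9], and exact recursions [10, 12]. The linear running times reported for these assume that the sample is sorted, or that a point can be assigned to a cell in one step.

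We ask whether any consistent estimator needs only $O(n)$ arithmetic operations and comparisons, and how the work per point must grow as the error decreases. The lower bounds known to us do not settle this. Those for kernel computations [1, 16] concern specified kernels in high dimension, and assume the Strong Exponential Time Hypothesis. Strassen's degree bound [19, 20] concerns exact computation. The bounds of Ben-Or [2] and of Cucker and Grigoriev [5] concern exact decisions or worst-case approximation. An estimator, by contrast, need not compute any specified function. It may be far off at some points, and may fail altogether on some samples.

Our method uses separable polynomial kernels, as [6] does, but as a tool for lower bounds. We attach to each pair $(x,y)$ a vector of polynomials, and take the tensor product of these vectors over the sample. When the $y$'s are the outputs of a short computation, the product lies in a subspace of small dimension. When they are the true values $f(X_i)$, the product is spread over many more dimensions. Accuracy forces the two products to be correlated, and so the computation cannot be short. The accuracy needed for this argument does not depend on $n$.

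The plan of the paper is as follows. Section (2) defines the model, and section (3) proves the inequality behind all of our lower bounds. In section (4) we define a quantity $H(f)\in[0,\infty]$ and show that the cost per point of consistency at $f$ lies between

$$H(f)-2d-5\quad\text{and}\quad H(f)+1$$

(Theorem 1). Normal densities, for instance, have $H(f)=\infty$. Section (5) finds the order of growth of the cost for the von Mises density (Theorem 2). Sections (6) and (7) give lower and upper bounds of order $n\log(1/\epsilon)$ for Hölder classes (Theorems 3 and 4). The scope of the results is discussed in section (8), and section (9) concludes.

Background on algebraic complexity is in the book of Bürgisser, Clausen and Shokrollahi [3].

## 2 Model of computation

Let $\Omega$ be $\mathbb R^d$ or the unit sphere $S^d\subset\mathbb R^{d+1}$, with $d\ge1$. Let $X,X_1,\dots,X_n$ be i.i.d. with density $f$ on $\Omega$. Write $u(x)=(x_1,\dots,x_d)$ for the first $d$ Cartesian coordinates of $x$. In either case $u(X)$ has a density on $\mathbb R^d$. Logarithms are to base 2.

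An *algorithm* for sample size $n$ is a rooted tree. Initially the available values are the Cartesian coordinates of the sample. There are three kinds of nodes.

- An *algebraic step of degree* $r\ge1$ has one child and costs $\log r$. It is labelled by a real polynomial $q$, of total degree at most $r$, in the available values and a new variable $z$. After the available values are substituted, $q$ must be a nonzero polynomial in $z$. A real root, selected by any measurable rule, becomes available.
- A *decision* has two children and costs 1. It branches on any measurable yes/no question about the sample.
- A *leaf* names $n$ available values as the outputs $Y_1,\dots,Y_n$.

The computation must be well defined and reach a leaf almost surely. The tree may depend on $n$ and on $f$. It may also be chosen at random, independently of the sample. We write $T$ for the cost of the path followed, and put

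$$\mathrm{Err}=\frac1n\sum_{i=1}^n|Y_i-f(X_i)|.$$

A sequence of algorithms is *consistent at* $f$ if $\mathrm{Err}\to0$ in probability. Since Err is at most the root mean square error and at most the maximum error, our lower bounds apply to those criteria too.

Affine combinations with real coefficients have degree 1 and are free. Products, quotients and square roots cost 1, through $z-ab$, $bz-a$ and $z^2-a$. Hence a program that performs $t$ arithmetic operations, square roots and two-way comparisons has $T\le t$. This covers the scheme of [6]. Rounding a number to one of $k$ levels can be done with $\lceil\log k\rceil$ decisions.

## 3 A general lower bound

We first bound the dimension of the space of polynomials on one computation path. The lemma is a form of the degree bound [19] combined with a Hilbert function estimate [4]. We give a direct proof, in the spirit of Schönhage [15].

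**Lemma 1** *Let $u\in\mathbb R^p$, and let $q_l(u,z_1,\dots,z_l)$ be a polynomial of degree at most $r_l$, where $r_l\ge1$, for $l=1,\dots,M$. Let $V$ be the set of real points $(u,z)$ such that, for every $l$, the polynomial $q_l(u,z_1,\dots,z_{l-1},\cdot)$ is nonzero and has $z_l$ as a root. Then the restrictions to $V$ of the complex polynomials of degree at most $\ell$ form a space of dimension at most*

$$R=r_1r_2\cdots r_M\binom{\ell+p}{p}.$$

**Proof** Consider the monomials in $(u,z)$ of degree at most $\ell$. Call one *reduced* if its exponent in $z_l$ is less than $r_l$ for every $l$. At most $R$ of them are reduced.

For $\eta\ne0$, let $V_\eta$ be the set of complex solutions of the equations $\eta z_l^{r_l}=q_l$, $1\le l\le M$. If a monomial $\mu$ is not reduced, choose $l$ such that $z_l^{r_l}$ divides it. On $V_\eta$,

$$\eta\mu=(\mu/z_l^{r_l})\,q_l,$$

and the right side has degree at most $\ell$. List the non-reduced monomials in a vector $\mathbf m$ and the reduced ones in a vector $\mathbf r$. Then $\eta\mathbf m=A\mathbf m+A'\mathbf r$ on $V_\eta$, where the constant matrices $A,A'$ do not depend on $\eta$. For small $\eta\neq0$ the matrix $\eta\,\mathrm{Id}-A$ is invertible. Therefore the matrix of values of all our monomials at any finite set of points of $V_\eta$ has rank at most $R$.

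Every $(u,z)\in V$ is a limit of points $(u,z^\eta)\in V_\eta$ as $\eta\to0$. Indeed, suppose $z_1^\eta,\dots,z_{l-1}^\eta$ have been chosen. The polynomial $q_l(u,z_1^\eta,\dots,z_{l-1}^\eta,\zeta)-\eta\zeta^{r_l}$ in $\zeta$ converges to a nonzero polynomial vanishing at $z_l$. By Hurwitz's theorem it has a root $z_l^\eta\to z_l$.

The minors of order $R+1$ vanish in the limit as well, so the rank bound holds for every finite subset of $V$. □

Next we describe the vectors attached to the graph of $f$. Take a measurable set $B\subset\Omega$, a measurable weight $w:B\to(0,\infty)$, and a polynomial map $\phi:\mathbb R^{d+1}\to\mathbb C^N$ of degree at most $D$. Put

$$v(x,y)=\frac{\phi(u(x),y)}{\|\phi(u(x),y)\|},\qquad v(x)=v(x,f(x)).$$

We call $(B,w,\phi)$ a *test map with tolerance* $\epsilon>0$ if the following conditions hold.

(A) Whenever $x\in B$ and $|y-f(x)|\le\epsilon$, we have $\phi(u(x),y)\ne0$ and $|\langle v(x,y),v(x)\rangle|^2\ge\frac12$.

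(B) All eigenvalues of the positive semidefinite matrix $\rho=\int_B w(x)\,v(x)v(x)^*f(x)\,dx$ are at most 1.

The *gain* of the test map is

$$g(x)=\log w(x)-\log\binom{D+d}{d}\quad(x\in B),\qquad g(x)=0\quad(x\notin B).$$

The trace estimate in the next proof is borrowed from the converse of the quantum noiseless coding theorem [11].

**Lemma 2** *For every test map with tolerance $\epsilon$, every $n$, and every algorithm,*

$$E\;2^{\,\sum_i g(X_i)-T-n\,\mathrm{Err}/\epsilon}\ \le\ 2^{(2d+4)n}.\tag{1}$$

*In particular, if $g(X)$ is integrable and $E\,\mathrm{Err}\le\epsilon$, then*

$$ET\ \ge\ n\,(Eg(X)-2d-5).\tag{2}$$

**Proof** By conditioning we may assume that the tree is fixed. Let $j_i$ be the integer obtained by rounding $(f(X_i)-Y_i)/\epsilon$ toward zero. Then

$$|Y_i+\epsilon j_i-f(X_i)|\le\epsilon,\qquad\sum_i|j_i|\le n\,\mathrm{Err}/\epsilon.$$

Fix a leaf $\tau$, a set $I\subset\{1,\dots,n\}$ of size $\nu$, and a vector $j\in\mathbb Z^n$. Let $G$ be the event that the computation ends at $\tau$, that $I=\{i:X_i\in B\}$, and that the rounded errors equal $j$. On $G$ we have $T=a_\tau+b_\tau$, where $a_\tau$ is the cost of the algebraic steps leading to $\tau$ and $b_\tau$ is the number of decisions.

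Condition on the $X_i$ with $i\notin I$, and treat them as constants. Apply Lemma 1 to the algebraic steps leading to $\tau$, with the $d\nu$ coordinates of $u_i=u(X_i)$, $i\in I$, as free variables. On $S^d$, we first introduce the last coordinate of each of these points by the equation $z^2+\|u_i\|^2-1=0$.

Let $W$ be the linear span of the vectors

$$\bigotimes_{i\in I}\phi(u_i,\,Y_i+\epsilon j_i)\tag{3}$$

as $(u,z)$ ranges over the resulting set $V$. Each $Y_i$ is a variable or a constant, so every coordinate of (3) is a polynomial of degree at most $D\nu$. Since row rank equals column rank, Lemma 1 gives

$$\dim W\le2^{a_\tau+\nu}\binom{(D+d)\nu}{d\nu}\le2^{a_\tau}\left(2e^d\binom{D+d}{d}\right)^{\nu}.\tag{4}$$

The second inequality uses $(a/b)^b\le\binom ab\le(ea/b)^b$.

Let $\Pi$ be the orthogonal projection onto $W$. It does not depend on the $X_i$ with $i\in I$. Put $\Phi=\bigotimes_{i\in I}v(X_i)$. On $G$ the unit vector $\bigotimes_{i\in I}v(X_i,Y_i+\epsilon j_i)$ lies in $W$, so (A) gives $\|\Pi\Phi\|^2\ge2^{-\nu}$. Extend $w$ by zero outside $B$. By independence and (B), the conditional expectations satisfy

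$$E\Big[1_G\prod_{i\in I}w(X_i)\Big]\le2^\nu E\Big[\|\Pi\Phi\|^2\prod_{i\in I}w(X_i)\Big]=2^\nu\,\mathrm{tr}(\Pi\rho^{\otimes\nu})\le2^\nu\dim W.$$

Together with (4), this shows that $G$ contributes at most

$$2^{-b_\tau}\,2^{-\sum_i|j_i|}\,(4e^d)^\nu$$

to the left side of (1). The strings of answers leading to the leaves form a prefix code, so $\sum_\tau2^{-b_\tau}\le1$. Summing over $\tau$, $j$ and $I$ gives at most $3^n(1+4e^d)^n\le2^{(2d+4)n}$. This proves (1).

If $ET<\infty$, then (2) follows by Jensen's inequality. Otherwise it is trivial. □

## 4 Consistency in linear time on $S^d$ and $\mathbb R^d$

For a polynomial $Q\in\mathbb R[u,y]$ put $Z(Q)=\{x\in\Omega:Q(u(x),f(x))=0\}$. If $Q$ is irreducible and does not divide $Q'$, then

$$P[X\in Z(Q)\cap Z(Q')]=0.\tag{5}$$

To see this, note that $Q$ and $Q'$ are coprime in $\mathbb R(u)[y]$ by Gauss's lemma. Some polynomial combination of them is therefore a nonzero polynomial in $u$ alone, and this vanishes at $u(X)$ with probability zero.

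Consequently, up to constant factors, there are at most countably many irreducible polynomials $Q_1,Q_2,\dots$ for which $p_j=P[X\in Z(Q_j)]$ is positive. Let $r_j$ be the total degree of $Q_j$, and let $p_0=1-\sum_{j\ge1}p_j$. Define

$$H(f)=\begin{cases}\displaystyle\sum_{j\ge1}p_j\log\frac{r_j}{p_j}\,,&p_0=0,\\[2mm]\infty\,,&p_0>0.\end{cases}$$

When $p_0=0$, this is the entropy of the partition into algebraic pieces plus the mean logarithm of their degrees.

We shall construct test maps whose mean gain approaches $H(f)$. Condition (B) will come from a normalization due to Tyler [21] and Forster [8]. We include its proof because section (5) needs a bound on the condition number.

**Lemma 3** *Let $\xi$ be a random unit vector in $\mathbb R^N$. Suppose $0<c\le1$ and*

$$P[\,|\langle\xi,a\rangle|<c\,]\le\frac1{2N}\quad\text{for every unit vector }a.\tag{6}$$

*Then there is an invertible matrix $A$ such that*

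$$E\,\frac{(A\xi)(A\xi)^*}{\|A\xi\|^2}=\frac{\mathrm{Id}}N,\qquad\|A\|\,\|A^{-1}\|\le\frac{\sqrt{2N}}c.$$

*If every hyperplane through the origin has probability zero, then (6) holds for some $c$.*

**Proof** Let $\Psi(A)=E\log\|A\xi\|$ for $\det A=1$. Let $\sigma_1$ and $\sigma_N$ be the largest and smallest singular values of $A$. We always have $\|A\xi\|\ge\sigma_N\ge\sigma_1^{1-N}$. By (6), applied to the top right singular vector, $\|A\xi\|\ge c\sigma_1$ outside an event of probability at most $1/(2N)$. Hence

$$\Psi(A)\ge\tfrac12\log\sigma_1+\log c,$$

and the continuous function $\Psi$ attains its minimum at some $A$.

For every symmetric matrix $S$ of trace zero, the derivative of $\Psi(e^{tS}A)$ vanishes at $t=0$. Thus $E[(A\xi)(A\xi)^*/\|A\xi\|^2]$ is a multiple of the identity. Its trace is 1, which proves the first assertion. Evaluating this matrix on the left singular vector for $\sigma_N$ gives

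$$\frac1N\le\frac1{2N}+\frac{\sigma_N^2}{c^2\sigma_1^2},$$

which proves the second.

Finally, suppose (6) fails for a sequence $c_l\to0$ and unit vectors $a_l$. Pass to a subsequence with $a_l\to a$. Then $P[\,|\langle\xi,a\rangle|\le c_l+\|a-a_l\|\,]>1/(2N)$ for all $l$, so $a^\perp$ has positive probability. □

**Lemma 4** *For every real $\gamma<H(f)$ there is a test map, with some positive tolerance, whose gain is bounded and satisfies $Eg(X)>\gamma$.*

**Proof** First suppose $p_0=0$. Choose $J\ge1$ with $\sum_{j\le J}p_j\log(r_j/p_j)>\gamma$, and let $D_0$ be large. In the space of real polynomials of degree at most $D_0$, choose a complement to the multiples of $Q_j$ that contains the constant 1. Let $\phi_j$ list a basis of this complement. The vector $\phi_j$ never vanishes, and its number of entries is

$$N_j=\binom{D_0+d+1}{d+1}-\binom{D_0-r_j+d+1}{d+1}\sim\frac{r_jD_0^d}{d!}.$$

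Let $Z_j$ be $Z(Q_j)$ with the other sets $Z(Q_l)$, $l\le J$, removed. By (5), $Z_j$ has probability $p_j$, and no nontrivial combination of the entries of $\phi_j(u(X),f(X))$ vanishes with positive probability on $Z_j$. By Lemma 3 we may choose the basis so that, given $X\in Z_j$, the normalized vector $\phi_j/\|\phi_j\|$ has second moment matrix $\mathrm{Id}/N_j$.

Now define

$$\phi=\bigoplus_{j\le J}\Big(\prod_{l\le J,\ l\ne j}Q_l\Big)\phi_j,\qquad D=D_0+\sum_{j\le J}r_j,\qquad w=\frac{N_j}{p_j}\ \text{ on }Z_j.$$

For $x\in Z_j$, only block $j$ of $\phi(u(x),f(x))$ is nonzero. The integral in (B), taken over $\bigcup_{j\le J}Z_j$, is therefore the identity matrix. Since $N_j/\binom{D+d}d\to r_j$ as $D_0\to\infty$, we can fix $D_0$ so that the mean gain exceeds $\gamma$.

If instead $p_0>0$, let $Z_0$ be the complement of $\bigcup_jZ(Q_j)$. No nonzero polynomial vanishes at $(u(X),f(X))$ with positive probability on $Z_0$, since one of its irreducible factors would then be some $Q_j$. Let $\phi$ list a basis of all polynomials of degree at most $D$, normalized by Lemma 3 given $X\in Z_0$. Put $w=\binom{D+d+1}{d+1}/p_0$ on $Z_0$. The integral in (B) over $Z_0$ is again the identity. The mean gain is

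$$p_0\log\frac{D+d+1}{(d+1)p_0},$$

which exceeds $\gamma$ for large $D$.

In either case, let $B$ be the part of the set just used on which

$$\|u(x)\|+f(x)\le R,\qquad\|\phi(u(x),f(x))\|\ge1/R.$$

Restriction to $B$ preserves (B). The gain takes finitely many values, so its mean still exceeds $\gamma$ when $R$ is large. With $R$ fixed, (A) holds for small $\epsilon$ because $\phi$ is uniformly continuous on bounded sets. □

**Theorem 1** *Let $f$ be any density on $S^d$ or $\mathbb R^d$, and consider algorithms in the model of section (2).*

*(a) If $t<H(f)-2d-5$, there are $\epsilon,c>0$, depending only on $f$ and $t$, such that for every $n$ and every algorithm*

$$P[\,T\le tn\ \text{ and }\ \mathrm{Err}\le\epsilon\,]\le2e^{-cn}.$$

*(b) If $H(f)<\infty$, then for every $n$ there is an algorithm, depending on $f$, with $\mathrm{Err}=0$ a.s. and $ET\le(H(f)+1)n$.*

*In particular, a sequence of algorithms that is consistent at $f$ and has $ET=O(n)$ exists if and only if $H(f)<\infty$.*

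**Proof** For (a), choose $\gamma$ with $t+2d+5<\gamma<H(f)$. Take the test map of Lemma 4, and let $\epsilon$ be its tolerance. By Hoeffding's inequality, $P[\sum_ig(X_i)<\gamma n]\le e^{-c_1n}$ for some $c_1>0$. By (1) and Markov's inequality,

$$P\Big[\sum_ig(X_i)\ge\gamma n,\ T\le tn,\ \mathrm{Err}\le\epsilon\Big]\le2^{-(\gamma-t-2d-5)n}.$$

Adding the two bounds proves (a).

For (b), take a prefix code with word lengths $\lceil\log(1/p_j)\rceil$. For each $i$, use decisions to read the code word of the index $j$ with $X_i\in Z(Q_j)$. Almost surely $Q_j(u(X_i),\cdot)$ is a nonzero polynomial, and one step of degree $r_j$ selects its root $f(X_i)$. The expected cost per point is at most $H(f)+1$.

If $H(f)=\infty$, then (a) applies to every $t$, so consistency forces $T/n\to\infty$ in probability. This gives the last statement. □

**Remark**

For real analytic $f$, a set $Z(Q)$ of positive measure is all of $\Omega$. So $H(f)$ is the logarithm of the degree of the irreducible equation of $f$ if there is one, and is infinite otherwise. For a normal density, and for a von Mises–Fisher density proportional to $e^{\kappa x_1}$ with $\kappa\ne0$, the functions $u^\alpha f^{\,l}$ are linearly independent. Hence $H(f)=\infty$ for these densities.

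On the other hand, the cosine estimate at $X_i$ differs by at most $c_m(0)/n$ from the estimate built from the other $n-1$ points. The mean square error of the latter at $X_i$ is at most $\max f$ times its mean integrated square error. By the results of [6], for any sequence $t_n\to\infty$, a total of $O(nt_n)$ operations gives consistency at every $C^1$ density on $S^1$ or $S^2$. Theorem 1 shows that the condition $t_n\to\infty$ is necessary for every estimator in our model.

## 5 The von Mises density on $S^1$

The tolerance in Lemma 4 came from a continuity argument. In this section we estimate it for $f(x)=c_\kappa e^{\kappa x_1}$ on $S^1$, where $\kappa\ne0$ is fixed and $c_\kappa$ is the normalizing constant. The letter $C$ denotes positive constants depending only on $\kappa$.

**Lemma 5** *Let $K\ge2$ and $N=K^2$, and let*

$$G(u)=\sum_{0\le a,l<K}\gamma_{al}\,u^ae^{l\kappa u},\qquad\gamma_{al}\in\mathbb R,\quad\sum\gamma_{al}^2=1.$$

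*If $P[\,|G(u(X))|\le\delta\,]\ge1/(2N)$, then $\delta\ge e^{-CN^2}$.*

**Proof** The density of $u(X)$ is at most $C(1-u^2)^{-1/2}$. So $|G|\le\delta$ on a subset of $[-1,1]$ of Lebesgue measure at least $1/(CN^2)$. This subset contains $2^N$ points at mutual distances at least $h=e^{-CN}$.

Write $\partial=d/du$. Group these points into consecutive pairs, and apply the mean value theorem to $e^{-\lambda u}G(u)$ on each pair. This gives $2^{N-1}$ points, still at least $h$ apart, at which

$$|(\partial-\lambda)G|\le2e^{2|\lambda|}\delta/h.$$

The step can be repeated $N$ times. Hence any product of at most $N$ factors $\partial-\lambda$, with real $|\lambda|\le K|\kappa|$, sends $G$ to a function of modulus at most $\delta e^{CN^2}$ at some point of $[-1,1]$.

Write $G=\sum_lq_l(u)e^{l\kappa u}$. For $0\le a,l<K$,

$$(\partial-l\kappa)^a\prod_{l'\ne l}(\partial-l'\kappa)^K\,G=e^{l\kappa u}\,\tilde q_l^{\,(a)},\qquad\text{where}\quad\tilde q_l=\prod_{l'\ne l}(\partial+(l-l')\kappa)^Kq_l.$$

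There are fewer than $N$ factors on the left. Thus each $\tilde q_l^{\,(a)}$ has modulus at most $\delta'=\delta e^{CN^2}$ somewhere in $[-1,1]$, and so

$$\sup|\tilde q_l^{\,(a)}|\le\delta'+2\sup|\tilde q_l^{\,(a+1)}|.$$

On polynomials of degree less than $K$, use the norm $\|q\|=\max_a\sup_{[-1,1]}|q^{(a)}|$. Downward induction on $a$ gives $\|\tilde q_l\|\le2^K\delta'$. For $|b|\ge|\kappa|$, the operator

$$(\partial+b)^{-1}=\sum_{i<K}(-\partial)^i\,b^{-i-1}$$

has norm at most $e^{CK}$ on this space. Therefore $|\gamma_{al}|\le\|q_l\|\le\delta e^{CN^2}$ for all $a$ and $l$. Since $\sum\gamma_{al}^2=1$, the lemma follows. □

**Theorem 2** *Let $f(x)=c_\kappa e^{\kappa x_1}$ on $S^1$ with $\kappa\ne0$, and let $0<\epsilon\le\frac14$. For every $n$, every algorithm with $E\,\mathrm{Err}\le\epsilon$ satisfies*

$$ET\ge n\Big(\frac14\log\log\frac1\epsilon-C\Big).$$

*There is an algorithm, depending on $\kappa$, with $\mathrm{Err}\le\epsilon$ and $T\le n(\log\log(1/\epsilon)+C)$.*

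**Proof** Let $\phi_0(u,y)=(u^a(y/c_\kappa)^l)_{0\le a,l<K}$, which has degree at most $D=2K$. On the graph of $f$ we have $1\le\|\phi_0\|\le e^{CK}$. By Lemma 5, the normalized vector $\phi_0/\|\phi_0\|$ at $(u(X),f(X))$ satisfies (6) with $c=e^{-CK^4}$. Take $A$ from Lemma 3, and put $\phi=A\phi_0$, $B=S^1$ and $w=K^2$. Then (B) holds.

For $|y-f(x)|\le1$ and $u=u(x)$,

$$\frac{\|\phi(u,y)-\phi(u,f(x))\|}{\|\phi(u,f(x))\|}\le\|A\|\,\|A^{-1}\|\,e^{CK}|y-f(x)|\le e^{CK^4}|y-f(x)|.$$

When this ratio is at most $\frac12$, the angle between the two vectors is at most $\pi/6$. So (A) holds with tolerance $e^{-CK^4}$. The gain is

$$\log\frac{K^2}{2K+1}\ge\log K-2.$$

Take the largest $K\ge2$ for which the tolerance is at least $\epsilon$, and apply (2). If there is no such $K$, the lower bound holds trivially after increasing $C$.

For the upper bound, a Taylor polynomial of degree at most $C\log(1/\epsilon)$ approximates $c_\kappa e^{\kappa u}$ within $\epsilon$ on $[-1,1]$. Its value at each point takes one algebraic step. □

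**Remark**

The order of the upper bound does not depend on steps of large degree. Fast multipoint evaluation [3] evaluates a polynomial of degree $r\ge2$ at $n\ge r$ points with $O(n\log r)$ nonscalar multiplications and divisions. For $n\ge C\log(1/\epsilon)$ this again gives $T=O(n\log\log(1/\epsilon))$.

## 6 Lower bound for Hölder classes on $S^d$

Fix $s,L>0$. Let $s_0=\lceil s\rceil-1$, and let $\omega$ be the area of $S^d$. Let $\mathcal H(s,L)$ be the set of densities on $S^d$ of the form $1/\omega+F$, where $F$ is a function on $\mathbb R^{d+1}$ such that

- its partial derivatives of orders $0,\dots,s_0$ are bounded by $L$;
- those of order $s_0$ satisfy a Hölder condition with exponent $s-s_0$ and constant $L$.

From now on, constants depend only on $d$, $s$ and $L$. Put $\alpha=\min(L/2,1/\omega)$. For every integer $k\ge1$, the function

$$f(x)=\frac1\omega+\alpha k^{-s}\sin kx_1\tag{7}$$

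belongs to $\mathcal H(s,L)$ and is at most $2/\omega$. It integrates to 1 because the sine is odd.

**Lemma 6** *The density (7) has a test map with tolerance $\frac12\alpha k^{-s-1}$ whose gain is integrable and satisfies $Eg(X)\ge\log k-C$.*

**Proof** For real $a$, let

$$\psi(a)=\big((1+\mathrm ia)^l(1-\mathrm ia)^{k-1-l}\big)_{0\le l<k}.$$

With $\theta=\arctan a-\arctan b$, the inner product of the normalized vectors is

$$\Lambda(a,b)=\frac{\langle\psi(a),\psi(b)\rangle}{\|\psi(a)\|\,\|\psi(b)\|}=\frac1k\sum_{l=0}^{k-1}\cos((2l-k+1)\theta)=\frac{\sin k\theta}{k\sin\theta}.$$

We have $|\theta|\le|a-b|$ and $\sin\theta=(a-b)/\sqrt{(1+a^2)(1+b^2)}$. It follows that

$$\Lambda(a,b)\ge\cos\tfrac12\qquad\text{if }|a-b|\le\tfrac1{2k},\tag{8}$$

$$\Lambda(a,b)^2\le\min\Big(1,\frac4{k^2(a-b)^2}\Big)\qquad\text{if }a,b\in[-1,1].\tag{9}$$

Put $\tilde y=(y-1/\omega)k^s/\alpha$, and define

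$$\phi(u,y)=\big(\psi(u_1)\otimes\cdots\otimes\psi(u_d)\otimes\psi(\tilde y)\big)^{\otimes2}.$$

Its degree is at most $D=2(d+1)k$. Condition (A), with the stated tolerance, follows from (8) because $\cos^4\frac12>\frac12$.

Next put

$$w(x)=\beta k^{d+1}\,|x_{d+1}\cos kx_1|,\qquad\beta=\frac{\omega}{8\cdot10^{d+1}},\qquad B=\{w>0\}.$$

Let $d\mu=wf\,dx$, and let $\zeta(x)=(u(x),\sin kx_1)\in[-1,1]^{d+1}$. We bound the $\mu$-measure of the set on which $\zeta$ lies in a given axis-parallel cube of side $1/k$.

On each of the two hemispheres $\pm x_{d+1}>0$ we have $|x_{d+1}|\,dx=du$. On an interval of length $1/k$, the function $\sin ku_1$ has at most two monotone pieces. On each piece, the part where $\sin ku_1$ lies in a given interval of length $1/k$ contributes at most $k^{-2}$ to $\int|\cos ku_1|\,du_1$. The measure in question is therefore at most

$$\beta k^{d+1}\cdot\frac2\omega\cdot2\cdot k^{-(d-1)}\cdot2k^{-2}=10^{-(d+1)}.$$

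Fix $x$, and tile $\mathbb R^{d+1}$ by such cubes with a vertex at $\zeta(x)$. Since $|\langle v(x),v(x')\rangle|=\prod_{r=1}^{d+1}\Lambda(\zeta_r(x),\zeta_r(x'))^2$, inequality (9) gives

$$\int|\langle v(x),v(x')\rangle|\,d\mu(x')\le10^{-(d+1)}\Big(6+2\sum_{l\ge3}\frac4{l^2}\Big)^{d+1}\le1.\tag{10}$$

Suppose $\rho a=\lambda a$ with $a\ne0$ and $\lambda>0$. The bounded function $\chi(x)=v(x)^*a$ is not identically zero on $B$, and

$$\lambda\chi(x)=\int v(x)^*v(x')\,\chi(x')\,d\mu(x').$$

Taking suprema and using (10) gives $\lambda\le1$. This proves (B).

Finally, $\binom{D+d}d\le(D+1)^d\le Ck^d$, so on $B$

$$g(x)\ge\log k-C+\log|x_{d+1}|+\log|\cos kx_1|.$$

Each coordinate of $X$ has density at most $C(1-a^2)^{-1/2}$, and this function lies in $L^{3/2}[-1,1]$. The functions $\log|a|$ and $\log|\cos ka|$ are bounded in $L^3[-1,1]$, uniformly in $k$. By Hölder's inequality, the last two terms above have mean absolute value at most $C$. Since $B$ has probability 1 and $g$ is bounded above, the proof is complete. □

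**Theorem 3** *For every $\epsilon\in(0,1)$ there is a density $f\in\mathcal H(s,L)$ on $S^d$ such that, for every $n$, every algorithm with $E\,\mathrm{Err}\le\epsilon$ at $f$ satisfies*

$$ET\ge n\Big(\frac1{s+1}\log\frac1\epsilon-C\Big).$$

**Proof** If $\epsilon>\alpha/2$, the bound is trivial for large $C$. Otherwise take (7) with $k=\lfloor(\alpha/2\epsilon)^{1/(s+1)}\rfloor$. The tolerance in Lemma 6 is then at least $\epsilon$, and (2) gives the result. □

## 7 Computation with the optimal order of operations

We now show that the order in Theorem 3 is attained without knowledge of $f$, using only ordinary arithmetic and comparisons. The estimator is the standard projection onto piecewise polynomials.

Project $S^d$ radially onto the surface of the cube $[-1,1]^{d+1}$. The face containing the image of $X_i$, and its coordinates $t_i\in[-1,1]^d$ on that face, are found with $O(1)$ operations. Surface measure becomes $J(t)\,dt$, where

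$$J(t)=(1+\|t\|^2)^{-(d+1)/2}=\|x\|_\infty^{d+1}.$$

The function $J$ is smooth and bounded away from zero. For $f\in\mathcal H(s,L)$, the projected density $fJ$ has Hölder norm of order $s$ at most $C$ on each face.

Let $k$ be a power of two with $k^d\le n$, and divide each face into $k^d$ equal cubes. For each cell $U$, let $\{e_{U,r}\}$ be an orthonormal basis in $L^2(U)$ of the polynomials of degree at most $s_0$, obtained by rescaling one fixed basis. Compute

$$M(U,r)=\frac1n\sum_{j:\,t_j\in U}e_{U,r}(t_j),\qquad Y_i=\frac1{J(t_i)}\sum_rM(U,r)\,e_{U,r}(t_i)\quad(t_i\in U).$$

Binary search locates each point with $d\log k$ comparisons. All the remaining arithmetic takes $O(n)$ operations.

To bound the error, write $J(t_i)Y_i=\frac1n\sum_j\Gamma(t_i,t_j)$, where $\Gamma$ is the projection kernel. It is bounded by $Ck^d$, vanishes unless its arguments share a cell, and reproduces polynomials of degree at most $s_0$. Condition on $X_i$. The terms with $j\ne i$ are independent and have variance at most $Ck^d$. By Taylor's theorem, their mean is within $Ck^{-s}$ of $(fJ)(t_i)$. The term $j=i$ contributes at most $Ck^d/n$. Therefore

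$$E(Y_i-f(X_i))^2\le C_1\Big(k^{-2s}+\frac{k^d}n\Big)$$

for a constant $C_1\ge1$.

Given $\epsilon<1$, take the least power of two $k$ with $2C_1k^{-2s}\le\epsilon^2$. Put $C_2=2^s\sqrt{2C_1}$. If $\epsilon\ge C_2n^{-s/(2s+d)}$, then $k^{2s+d}\le n$, and the mean square error is at most $\epsilon^2$. We have obtained the following.

**Theorem 4** *If $C_2n^{-s/(2s+d)}\le\epsilon<1$, there is an estimator with $E\,\mathrm{Err}\le\epsilon$ for every $f\in\mathcal H(s,L)$ on $S^d$ that uses at most*

$$n\Big(\frac ds\log\frac1\epsilon+C\Big)$$

*arithmetic operations and comparisons.*

**Remark**

By Theorems 3 and 4, attaining the error $C_2n^{-s/(2s+d)}$ throughout $\mathcal H(s,L)$ has complexity $\Theta(n\log n)$. This error is of the classical minimax order. For $s=2$ on $S^1$, the optimal cost lies between

$$\tfrac2{15}\,n\log n-O(n)\quad\text{and}\quad\tfrac15\,n\log n+O(n).$$

For comparison, the operation count in [6] is $O(n^{9/5})$ when $m$ is proportional to $n^{2/5}$, as recommended there.

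## 8 Discussion

Some restriction on the operations is necessary. If a real number can be rounded and used as an array index at unit cost, the estimator of section (7) runs in $O(n)$ time. Our results show that this step cannot be replaced by a bounded amount of algebraic work per point, even when the work is shared across the whole sample. Likewise, a unit-cost exponential would evaluate the known density of section (5) directly.

The lower bounds concern the production of all $n$ values. They do not bound the cost of forming a compact description of an estimate, such as a list of its coefficients.

Two questions remain open. First, the leading constants $1/(s+1)$ and $d/s$ in Theorems 3 and 4 differ. On the circle their ratio tends to 1 as $s$ grows. Second, Theorem 1(b) uses general algebraic steps and arbitrary decisions. With only the four arithmetic operations and comparisons, $H(f)<\infty$ is still necessary for consistency in linear time, but we do not claim that it is sufficient.

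## 9 Conclusions

For algorithms built from algebraic operations and binary decisions, the almost linear time of the cosine estimator cannot be improved to linear time while keeping consistency at the sample points. The obstruction is present at every density with $H(f)=\infty$, even if the density is known in advance. The work per point needed for mean error $\epsilon$ has order $\log\log(1/\epsilon)$ for a known non-uniform von Mises density. Over a Hölder class it has order $\log(1/\epsilon)$, for small $\epsilon$ down to a constant multiple of the minimax rate.
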